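# Nondegenerate Cycles Force Exponentially Slow Decay of Sensitivity under Mesh Refinement in Analytic Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential decay of sensitivity (EDS) bounds the effect of the data at stage $j$ on the solution at stage $i$ by $\Upsilon\rho^{|i-j|}$. Shin and Zavala derived EDS from controllability and observability and proposed extending it to mesh refinement. We prove sharp limits on such an extension. We consider analytic, time-invariant problems without inequality constraints, discretized with a uniform step $h$, whose controls can be eliminated from the optimality conditions. Suppose that the extremals and the problem functions extend analytically up to complex time $\sigma$, and let $\tau<\sigma$. For small $h$, horizon-independent constants must satisfy $\Upsilon/(1-\rho)\ge e^{2\pi\tau/h}$ on solutions that keep moving. On solutions that follow a nondegenerate cycle, they must satisfy $1/(1-\rho)\ge e^{\pi\tau/h}$, whatever $\Upsilon$ is. A fixed scalar problem under the classical Runge–Kutta scheme shows that the factors $2\pi$ and $\pi$ are optimal. The second bound applies to the global minimizers of a fully actuated tracking problem with identity weights, and it persists under all small analytic perturbations of that plant.

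## 1. Introduction

Discretizing a time-invariant optimal control problem with step $h>0$ gives the dynamic optimization (DO) problem

$$
\begin{aligned}
\min_{x_{0:N},\,u_{0:N-1}}\;&\sum_{i=0}^{N-1}\big(h\ell_h(x_i,u_i)+a_i^\top x_i\big)+\ell_N(x_N)+a_N^\top x_N\\
\text{s.t.}\;\;&Tx_0=d_{-1}\quad|\quad\lambda_{-1}\\
&x_{i+1}=x_i+hf_h(x_i,u_i)+b_i,\quad i\in\mathbb I_{[0,N-1]}\quad|\quad\lambda_i .
\end{aligned}\tag{1}
$$

The states are $x_i\in\mathbb R^n$, the controls are $u_i$, and the multipliers are $\lambda_i$. All functions are $C^2$. The pair $(\ell_h,f_h)$ is what a one-step scheme produces from a running cost $\ell$ and dynamics $\dot x=f(x,u)$. For Euler's scheme it is $(\ell,f)$ itself. The data $d_i:=[a_i;b_i]$ and $d_N:=a_N$ represent changes of prices or set-points, and disturbances. Their base values are zero. We write $w_i:=[x_i;u_i;\lambda_i]$, $w_{-1}:=\lambda_{-1}$, and $w_N:=x_N$.

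*Exponential decay of sensitivity* (EDS) is the estimate

$$
\|w_i^\dagger(d)-w_i^\dagger(d')\|\le\sum_{j=-1}^N\Upsilon\rho^{|i-j|}\|d_j-d_j'\|\tag{2}
$$

for the local solution mapping $w^\dagger$, with $\Upsilon$ and $\rho<1$ independent of $N$. The *decay length* $1/(1-\rho)$ governs the error bounds for horizon truncation and overlapping decomposition. Shin and Zavala (2021) obtain (2) along general nonlinear trajectories from uniform controllability and observability, together with boundedness and convexity conditions on the Lagrangian. They name mesh refinement as the next step. The natural goal is a bounded $\Upsilon$ and a decay length of order $1/h$, which is a fixed length of physical time.

We show that this goal is unattainable for analytic problems whose solutions keep moving. Assume that the control can be eliminated and that the extremals remain in the domain of analyticity for complex times $|t|\le\sigma$. For $\tau<\sigma$ and small $h$, we prove the following.

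- If the solutions move at a speed bounded away from zero at stages arbitrarily far from both ends, then $\Upsilon/(1-\rho)\ge e^{2\pi\tau/h}$ (Corollary 7).
- If they stay near a nondegenerate periodic extremal for arbitrarily long, then $1/(1-\rho)\ge e^{\pi\tau/h}$ for every $\Upsilon$ (Theorem 10).
- The second case occurs for all global minimizers of a fully actuated three-state problem with cost $\frac12\|x\|^2+\frac12\|u\|^2$. It also occurs for every small analytic perturbation of the plant (Theorem 11).
- For a fixed scalar problem and a sequence of steps $h\to0$, EDS holds at local minimizers with constants that match both exponents (Theorem 12).

The obstruction is the freedom to shift a continuous-time extremal in time. A uniform mesh destroys this symmetry, so EDS can hold, but the symmetry is broken only by an exponentially small amount. There is no conflict with Shin and Zavala (2021), who define observability through the Hessian of the *Lagrangian*. Theorem 11 shows that the Hessian of the *cost* cannot replace it, and that perturbing the plant cannot restore mesh-uniform constants.

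Earlier work mainly gives sufficient conditions for EDS. These assume a uniform second-order condition (Na and Anitescu, 2020; Shin et al., 2022), convexity (Grüne et al., 2020; Lin et al., 2021; Zhao et al., 2025), or proximity to a steady state (Grüne et al., 2021; Huang and Song, 2026; Pal et al., 2026). The closest negative result that we know is the linear turnpike theorem of Trélat (2023). There, exponential estimates are lost because the problem does not depend on some state coordinates, a structure that small perturbations remove. We know of no earlier lower bound on the EDS constants that is superpolynomial in $1/h$.

Our tools come from dynamical systems. The neutral phase direction of a cycle is classical. Its pinning by a lattice is familiar from the Frenkel–Kontorova model, where Aubry et al. (1992) relate the gap of the Hessian to hyperbolicity. Near-identity analytic maps are exponentially close to flows (Neishtadt, 1984; Benettin and Giorgilli, 1994; Gelfreich and Vieiro, 2024). Exponents determined by complex time appear in Fontich and Simó (1990), Treschev (1997), and Fruchard and Schäfke (2001). Lemma 5 belongs to this line of work, and we claim no novelty for its exponent. We give a direct proof of the form that we need.

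*Basic Notation:* We write $\mathbb I_{[p,q]}$ for the integers from $p$ to $q$ and $[x;y]$ for stacked vectors. The Euclidean and induced norms are $\|\cdot\|$, and $D$ denotes a Jacobian. For a function of $t$, $\Delta_hg(t):=(g(t+h)-g(t))/h$. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on the reference problem and $\tau$. They never depend on $N$, $\Upsilon$, or $\rho$.

## 2. Main Results

### 2.1 Sensitivity and the Linearized Optimality Conditions

Estimate (2) remains true when $\rho$ increases, so we may take $\rho\ge1/2$.

**Definition 1 (EDS).** Let $\Upsilon>0$ and $\rho\in[1/2,1)$. A Karush–Kuhn–Tucker (KKT) point $w^\star$ of (1) at the base data $d^\star$ has *$(\Upsilon,\rho)$-EDS* if some mapping $w^\dagger$, from a neighborhood of $d^\star$ to the corresponding KKT points, satisfies $w^\dagger(d^\star)=w^\star$ and (2).

We describe the continuous-time reference problem by its Hamiltonian $\mathcal H(x,\lambda)$, which is $\ell+\lambda^\top f$ with the control eliminated. Its extremals solve $\dot y=G_0(y)$, where $y=[x;\lambda]$ and $G_0:=[\nabla_\lambda\mathcal H;-\nabla_x\mathcal H]$.

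**Assumption 2.** The function $\mathcal H$ is holomorphic with bounded gradient on an open set $U\subset\mathbb C^{2n}$, and is real at real points. There are a set $Y\subset\mathbb R^{2n}$ and constants $\sigma,r>0$ with the following property. For each $y\in Y$, the extremal $\varphi_y$ with $\varphi_y(0)=y$ is holomorphic on $|t|\le\sigma$, and $U$ contains the ball of radius $r$ around each such $\varphi_y(t)$.

**Definition 3.** Let $H_h:=\ell_h+\lambda^\top f_h$. The pair $(\ell_h,f_h)$ is *$\eta$-consistent* if there is a $C^1$ mapping $\upsilon$ on $U\cap\mathbb R^{2n}$ such that:

- $\nabla_uH_h(x,\upsilon(x,\lambda),\lambda)=0$;
- $\mathcal H_h(x,\lambda):=H_h(x,\upsilon(x,\lambda),\lambda)$ extends holomorphically to $U$, with $\|\nabla\mathcal H_h-\nabla\mathcal H\|\le\eta$ there.

For a KKT point at the base data, put $y_i:=[x_i;\lambda_{i-1}]$. The point *stays in* $Y'\subset Y$ on $\mathbb I_{[p,q]}\subset\mathbb I_{[1,N-1]}$ if $y_i\in Y'$, $[x_i;\lambda_i]\in U$, and $u_i=\upsilon(x_i,\lambda_i)$ for all $i\in\mathbb I_{[p,q]}$.

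If $\mathcal H$ is real analytic near a compact set $Y$, Assumption 2 holds for some $\sigma>0$. Euler's scheme then has $\eta=0$. In general, $\eta$ accounts for both the discretization error and perturbations of the problem. Throughout Section 2, Assumption 2 holds, $\tau\in(0,\sigma)$ is fixed, $(\ell_h,f_h)$ is $\eta$-consistent, and

$$\varepsilon:=e^{-2\pi\tau/h}.$$

After the control is eliminated, the KKT conditions at an interior stage read

$$
x_{i+1}=x_i+h\nabla_\lambda\mathcal H_h(x_i,\lambda_i)+b_i,\qquad
\lambda_{i-1}=\lambda_i+h\nabla_x\mathcal H_h(x_i,\lambda_i)+a_i.\tag{3}
$$

Define the *tube* to be the set of points within $r/2$ of some $\varphi_y(t)$, with $y\in Y$ and $|t|\le\sigma$. For small $h,\eta$ and $d_i=0$, the contraction principle solves (3) as

$$y_{i+1}=\Phi(y_i),\qquad\Phi(y)=y+hG(y).$$

The mapping $G$ is holomorphic on the tube. By Cauchy's estimates, $G$ and its first two derivatives are bounded there, and

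$$\|G-G_0\|+\|DG-DG_0\|\le C(h+\eta).\tag{4}$$

Since (3) is the symplectic Euler scheme for $\mathcal H_h$, the matrices $M_i:=D\Phi(y_i)$ are symplectic.

**Lemma 4.** Let $h,\eta$ be small. Suppose that a KKT point has $(\Upsilon,\rho)$-EDS and stays in $Y$ on $\mathbb I_{[p,q]}$. Then, for all $v_p,\dots,v_q\in\mathbb R^{2n}$ and $p<i<q$,

$$
\|v_i\|\le C\Upsilon\Big(\rho^{i-p}\|v_p\|+\rho^{q-i}\|v_q\|+\sum_{j=p}^{q-1}\rho^{|i-j|}\|v_{j+1}-M_jv_j\|\Big).\tag{5}
$$

*Proof.* Fix a direction $\delta d$. The difference quotients of $w^\dagger$ in this direction are bounded. Any limit $\delta w$ solves the linearized KKT system and satisfies

$$\|\delta w_i\|\le\sum_j\Upsilon\rho^{|i-j|}\|\delta d_j\|.$$

The data enter every $x$-row and every $\lambda$-row of this system independently. Hence the range of the KKT matrix contains all vectors supported on those rows. The matrix is symmetric, so its null vectors have zero $x$- and $\lambda$-components. The bound therefore holds for these components of *every* solution of the linearized system.

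Suppose first that $v_p=v_q=0$. Set $\delta y_j=v_j$ on $\mathbb I_{[p,q]}$ and $\delta u_j=D\upsilon\,[\delta x_j;\delta\lambda_j]$ on $\mathbb I_{[p,q-1]}$. Set all other entries to zero. By (3), this solves the linearized system with $\delta d_j=L_j(v_{j+1}-M_jv_j)$ for $p\le j<q$, and $\delta d_j=0$ otherwise. Here $L_j$ is the derivative of the residual of (3) with respect to $y_{j+1}$, so $\|L_j\|\le C$. Since $\rho\ge1/2$, (5) follows.

In the general case, replace $v_p$ and $v_q$ by zero. This changes only the terms $j=p$ and $j=q-1$, by at most $C\|v_p\|$ and $\|v_q\|$. ∎

### 2.2 Lower Bound from Time Invariance

In continuous time, the velocity of an extremal solves the variational equation. The next lemma provides a discrete substitute.

**Lemma 5.** For small $h,\eta$, there is $X:Y\to\mathbb R^{2n}$ with $\|X-G\|\le Ch$ and

$$\|D\Phi(y)X(y)-X(\Phi(y))\|\le h\varepsilon\quad\text{whenever }y,\Phi(y)\in Y.\tag{6}$$

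*Proof.* We construct a polynomial curve through $y$ on which $\Phi$ acts almost as the shift $t\mapsto t+h$, and take its velocity. Fix $\alpha<2\pi$ and $\tau_1<\sigma$ with $\alpha\tau_1>2\pi\tau$. Put $m:=\lfloor\alpha\tau_1/h\rfloor$.

*Step 1: a discrete integral.* Let $\mathcal A$ be the space of $\mathbb C^{2n}$-valued functions that are continuous on $|t|\le\sigma$ and holomorphic inside, with the supremum norm. For $g=\sum g_kt^k$, put $|g|_s:=\sum\|g_k\|s^k$. Let $\Pi$ truncate Taylor series to degree less than $m$. Write $\partial:=d/dt$ and $\mathcal Ig:=\int_0^tg$.

The series $\beta(z):=z/(e^z-1)=\sum\beta_kz^k$ has radius $2\pi$, so $\sum|\beta_k|\alpha^k<\infty$. Define

$$\mathcal S:=\mathcal I\,\beta(h\partial)\,\Pi.$$

On polynomials, $\Delta_h=(e^{h\partial}-1)/h$. Thus $\mathcal Sg$ is the unique polynomial that vanishes at $0$ and satisfies $\Delta_h\mathcal Sg=\Pi g$.

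If $\deg g\le m$, then $|h\partial g|_\sigma\le\alpha|g|_\sigma$ and $|\mathcal I\partial g|_\sigma\le|g|_\sigma$. Using $\beta_0=1$, the Cauchy–Schwarz inequality, and Parseval's identity, we obtain for $g\in\mathcal A$

$$
|(\mathcal S-\mathcal I\Pi)g|_\sigma\le Ch|\Pi g|_\sigma\le Ch\sqrt m\,\|g\|_\infty,\qquad
|\mathcal I(1-\Pi)g|_\sigma\le\frac{\sigma}{\sqrt m}\|g\|_\infty .
$$

Hence $\|\mathcal S-\mathcal I\|\le C\sqrt h$ on $\mathcal A$.

*Step 2: the curve.* We solve $K=y+\mathcal SG(K)$. With $K=\varphi_y+k$ and $A:=DG_0(\varphi_y)$, this equation becomes

$$
k-\mathcal I(Ak)=(\mathcal S-\mathcal I)G(\varphi_y+k)+\mathcal I\big(G(\varphi_y+k)-G_0(\varphi_y)-Ak\big).
$$

The Volterra operator on the left has an inverse of norm at most $e^{\sigma\|A\|_\infty}$. On a ball $\|k\|_\infty\le s<r/2$, the right side has norm at most $C(\sqrt h+\eta+s^2)$ by (4). Its Lipschitz constant there is at most $C(\sqrt h+\eta+s)$. The contraction principle gives a solution $K_y$ with

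$$\|K_y-\varphi_y\|_\infty\le C(\sqrt h+\eta).\tag{7}$$

It is a polynomial of degree at most $m$, and

$$\Delta_hK_y=G(K_y)-\mathcal R,\qquad\mathcal R:=(1-\Pi)G(K_y).\tag{8}$$

Since $\mathcal R(0)=\mathcal R'(0)=0$, evaluating (8) and its derivative at $0$ gives

$$K_y(h)=\Phi(y),\qquad K_y'(h)=D\Phi(y)K_y'(0).\tag{9}$$

Set $X(y):=\operatorname{Re}K_y'(0)$. The first identity in (9) and Cauchy's bound on $K_y''$ give $\|X-G\|\le Ch$.

*Step 3: comparison of consecutive curves.* Let $\delta(t):=K_y(t+h)-K_{\Phi(y)}(t)$. By (9), $\delta(0)=0$, and the left side of (6) is at most $\|\delta'(0)\|$.

Consider the disc $|t|\le(\tau_1+\sigma)/2$. By (7) and Gronwall's inequality, both curves lie within $r/2$ of $\varphi_y(t)$ there. The difference of the values of $G$ on the two curves is therefore $\tilde A\delta$, where $\tilde A$ is the average of $DG$ on the joining segment. This matrix is bounded and holomorphic on the disc, so $|\tilde A|_{\tau_1}\le C$. Shifting (8), applying $\Pi$, and subtracting the equation for $K_{\Phi(y)}$ gives

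$$\delta=\mathcal S\big(\tilde A\delta-\mathcal R(\cdot+h)\big).\tag{10}$$

We estimate (10) in the seminorm

$$\|g\|_*:=\sum_{j=0}^m(h/\alpha)^j\|g^{(j)}(0)\|.$$

If $\deg g<m$, then $\|h\partial g\|_*\le\alpha\|g\|_*$ and $\|\mathcal Ig\|_*=(h/\alpha)\|g\|_*$. Hence $\|\mathcal Sg\|_*\le Ch\|g\|_*$ for all $g$. Consecutive weights $j!(h/\alpha)^j$ of the Taylor coefficients have ratio at most $mh/\alpha\le\tau_1$. This gives $\|\tilde A\delta\|_*\le|\tilde A|_{\tau_1}\|\delta\|_*$. For small $h$, (10) now yields

$$\|\delta'(0)\|\le(\alpha/h)\|\delta\|_*\le C\|\mathcal R(\cdot+h)\|_*.$$

The Taylor coefficients of $\mathcal R$ vanish for $k<m$ and are at most $C\sigma^{-k}$. For $j\le m\le k$ we have $(k-j)!\ge(k-m)!\,(m-j)!$. Therefore

$$
\begin{aligned}
\|\mathcal R(\cdot+h)\|_*&\le C\sum_{k\ge m}\Big(\frac h\sigma\Big)^k\sum_{j\le m}\frac{k!\,\alpha^{-j}}{(k-j)!}
\le\frac{Ce^\alpha}{\alpha^m}\sum_{k\ge m}\Big(\frac h\sigma\Big)^k\frac{k!}{(k-m)!}\\
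&\le C\,m!\Big(\frac h{\alpha(\sigma-h)}\Big)^m\le C\frac{m!}{m^m}\le C\sqrt m\,e^{-m}.
\end{aligned}
$$

Since $\alpha\tau_1>2\pi\tau$, (6) follows for small $h$. ∎

Combining the two lemmas shows that EDS limits the speed of the solution.

**Theorem 6.** Let $h,\eta$ be small. If a KKT point has $(\Upsilon,\rho)$-EDS and stays in $Y$ on $\mathbb I_{[p,q]}$, then, for $p<i<q$,

$$
\frac{\|y_{i+1}-y_i\|}h\le Ch+C\Upsilon\Big(\rho^{i-p}+\rho^{q-i}+\frac{h\,e^{-2\pi\tau/h}}{1-\rho}\Big).
$$

*Proof.* The left side equals $\|G(y_i)\|$, which is at most $\|X(y_i)\|+Ch$. Apply (5) to the bounded sequence $v_j=X(y_j)$, and use (6). ∎

**Corollary 7.** Fix $s>0$, and let $h,\eta$ be small, depending on $s$. Consider a sequence of KKT points for the same $(\ell_h,f_h)$, with any horizons and boundary terms. Suppose that each stays in $Y$ on an interval $\mathbb I_{[p,q]}$ containing a stage $i$ with $\|y_{i+1}-y_i\|\ge sh$, and that $\min(i-p,q-i)\to\infty$. If all of them have $(\Upsilon,\rho)$-EDS, then

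$$\frac\Upsilon{1-\rho}\ge e^{2\pi\tau/h}.$$

*Proof.* In the limit, Theorem 6 gives $s-Ch\le Ch\varepsilon\,\Upsilon/(1-\rho)$. Take $h\le s/(2C)$. ∎

This applies to economic problems in which dynamic operation is better than steady operation. Suppose that the solutions stay in $Y$, and that $(x_i,u_i)$ ranges over a compact set on which $(\ell_h,f_h)\to(\ell,f)$ uniformly. Suppose also that their average cost is below that of every steady state in this set by a fixed margin. By compactness, a fixed fraction of the stages then has $\|f_h(x_i,u_i)\|\ge s$ for some $s>0$, as Corollary 7 requires.

### 2.3 Periodic Setting

Corollary 7 still allows a moderate decay length with a very large $\Upsilon$. We now exclude this possibility near a cycle.

**Assumption 8.** The set $Y$ contains a real neighborhood of a nonconstant periodic extremal $\Gamma$. The monodromy matrix $W$ of $\Gamma$ has exactly two eigenvalues on the unit circle, counted with multiplicity.

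We call such a cycle *nondegenerate*. Two is the smallest possible number, since $1$ is always at least a double eigenvalue for a Hamiltonian cycle. If the problem and the sets $U,Y$ are periodic in a state coordinate, $\Gamma$ may close modulo that period. The proofs are unchanged in that case.

**Lemma 9.** Let $W$ be a real invertible matrix, and let $P$ be its spectral projection for the eigenvalues on the unit circle. If $\sup_{k\in\mathbb Z}\|W_k-W\|$ is small, there are projections $P_k$ with $W_kP_k=P_{k+1}W_k$. Moreover, $\sup_k\|P_k-P\|\to0$ as $\sup_k\|W_k-W\|\to0$.

*Proof.* Choose $0<c_1<1<c_2$ so that the annulus $c_1\le|z|\le c_2$ contains no eigenvalues off the unit circle. Then $W/c_1$ and $W/c_2$ have exponential dichotomies on $\mathbb Z$. Such dichotomies persist under uniformly small perturbations, with uniformly close projections (Henry, 1981, Section 7.6). The ranges and kernels are characterized by forward and backward growth rates, so they are nested. Take $P_k$ to be the difference of the two perturbed projections. ∎

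**Theorem 10.** Under Assumptions 2 and 8, there is $\eta_1>0$ such that the following holds for $h,\eta\le\eta_1$. Consider a sequence of KKT points for the same $(\ell_h,f_h)$ that stay in the $\eta_1$-neighborhood of $\Gamma$ on intervals whose lengths tend to infinity. If all of them have $(\Upsilon,\rho)$-EDS, then

$$\frac1{1-\rho}\ge e^{\pi\tau/h}.$$

*Proof.* Center the intervals and take a diagonal subsequence. This gives an orbit $(y_i)_{i\in\mathbb Z}$ of $\Phi$ within $\eta_1$ of $\Gamma$. By continuity, (5) holds along it for all $p<i<q$. We construct a solution of $v_{i+1}=M_iv_i$ that grows very slowly in both directions.

*Step 1: return matrices.* Let $\gamma(t)$ parametrize $\Gamma$, with least period $t_\Gamma$. Each $y_i$ is within $\eta_1$ of a point $\gamma(s_i)$ with $|s_i|\le t_\Gamma/2$. By (4) and Gronwall's inequality,

$$\|y_{i+j}-\gamma(s_i+jh)\|\le C\eta_1\quad\text{for }|j|h\le2t_\Gamma.$$

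After shifting the index, we may assume $s_0=O(\eta_1)$. Starting from $i_0=0$, define indices in both directions by $i_{k\pm1}:=i_k+\lfloor(\pm t_\Gamma-s_{i_k})/h\rfloor$. Each step aims at phase zero, so the errors do not accumulate, and $s_{i_k}=O(\eta_1)$ for every $k$. Consequently $|i_k|\ge|k|t_\Gamma/(2h)$, and

$$W_k:=M_{i_{k+1}-1}\cdots M_{i_k}=W+O(\eta_1).$$

Lemma 9 provides projections $P_k$ of rank two.

*Step 2: an almost invariant vector.* Put $e_k:=P_kX(y_{i_k})$. The vector $e:=\dot\gamma(0)\ne0$ is fixed by $W$. Thus $e_k$ is uniformly close to $e$ for small $\eta_1$. One return takes $O(1/h)$ steps, and the partial products of the $M_i$ within it are bounded. Summing (6) and projecting gives

$$\|W_ke_k-e_{k+1}\|\le C\varepsilon.\tag{11}$$

*Step 3: slow growth.* Let $\omega$ be the symplectic form. The range of $P$ is $\omega$-orthogonal to its kernel, so $\omega$ is nondegenerate on this range. Choose $\bar e$ in the range with $\omega(e,\bar e)=1$, and put $\bar e_k:=P_k\bar e/\omega(e_k,P_k\bar e)$.

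In the bases $(e_k,\bar e_k)$, the restriction of $W_k$ to the range of $P_k$ has bounded entries. Its determinant is one, because $W_k$ is symplectic. By (11), its matrix is

$$\begin{bmatrix}1+O(\varepsilon)&O(1)\\O(\varepsilon)&1+O(\varepsilon)\end{bmatrix}.$$

In the bases $(e_k,\sqrt\varepsilon\,\bar e_k)$, this becomes $I+O(\sqrt\varepsilon)$. The solution with $v_0=e_0$ therefore satisfies $\|v_{i_k}\|\le C\exp(C\sqrt\varepsilon\,|k|)$ for all $k\in\mathbb Z$.

Applying (5) with $p=i_{-k}$ and $q=i_k$ gives

$$0<\|e_0\|\le C\Upsilon\rho^{kt_\Gamma/(2h)}\exp(C\sqrt\varepsilon\,k)\quad\text{for all }k\ge1.$$

Letting $k\to\infty$ shows that $1-\rho\le-\log\rho\le Ch\sqrt\varepsilon\le\sqrt\varepsilon$. ∎

## 3. Examples

### 3.1 A Fully Actuated Tracking Problem

Write $x=[\xi;\zeta]\in\mathbb R^2\times\mathbb R$, and let $J$ be the planar rotation by $\pi/2$. We apply Euler's scheme, with $T=I$ and $u\in\mathbb R^3$, to

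$$
\dot x=f^0(x)+g(x)+u,\qquad f^0(x):=\begin{bmatrix}J\xi\\\frac32-\|\xi\|^2\end{bmatrix},\qquad
\ell=\tfrac12\|x\|^2+\tfrac12\|u\|^2.\tag{12}
$$

The function $g$ is a perturbation of the plant. The input matrix and the Hessian of the stage cost both equal $hI$. Along every trajectory, the system is thus controllable in one step, and the cost observes the full state.

**Theorem 11.** For every $\tau>0$ there is $\nu>0$ with the following property. Let $h\le\nu$. Let $g$ be $C^2$ on $\mathbb R^3$ and extend holomorphically to the complex ball $\|x\|<9e^\tau$, with $\|g\|\le\nu$ on both sets. Fix any initial state and any nonnegative $C^2$ terminal cost, and choose any global minimizer for each $N$.

(a) If infinitely many of these minimizers have $(\Upsilon,\rho)$-EDS, then $1/(1-\rho)\ge e^{\pi\tau/h}$.

(b) If $g=0$, no pair $(\Upsilon,\rho)$ works for infinitely many $N$.

*Proof.* Minimizers exist by coercivity. They are KKT points because $T=I$ makes the constraint Jacobian surjective.

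*Step 1: the cycle.* Here $\upsilon=-\lambda$ and $\mathcal H=\frac12\|x\|^2+\lambda^\top f^0(x)-\frac12\|\lambda\|^2$. With $\lambda=[\mu;\vartheta]$, the extremals solve

$$
\dot\xi=J\xi-\mu,\quad\dot\zeta=\tfrac32-\|\xi\|^2-\vartheta,\quad
\dot\mu=J\mu+(2\vartheta-1)\xi,\quad\dot\vartheta=-\zeta.
$$

Thus $\Gamma:=\{\|\xi\|=1,\ \zeta=0,\ \mu=0,\ \vartheta=\frac12\}$ is a cycle of period $2\pi$. In the rotating frame, the variational equation has constant coefficients. Its tangential part is $\delta\dot\xi_t=-\delta\mu_t$, $\delta\dot\mu_t=0$. The remaining part is

$$
\delta\dot\xi_r=-\delta\mu_r,\quad\delta\dot\mu_r=2\delta\vartheta,\quad
\delta\dot\vartheta=-\delta\zeta,\quad\delta\dot\zeta=-2\delta\xi_r-\delta\vartheta.
$$

Its characteristic polynomial $z^4-z^2+4$ has no roots on the imaginary axis, so $\Gamma$ is nondegenerate.

Take $\sigma=\tau+1$ and $U=\{\|x\|<2e^\sigma,\ \|\lambda\|<1\}$, and let $Y$ be a small real neighborhood of $\Gamma$. Assumptions 2 and 8 hold by continuous dependence on initial values. Since $\mathcal H_h=\mathcal H+\lambda^\top g$, the scheme is $C\nu$-consistent. It remains to locate the minimizers.

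*Step 2: small excess cost implies proximity to $\Gamma$.* We rotate the cost, as is usual in economic model predictive control (Diehl et al., 2011). Put $\bar\lambda:=[0;0;\frac12]$ and $\tilde u:=u+\bar\lambda$. Along every feasible trajectory,

$$\zeta_{i+1}-\zeta_i=h\big(1-\|\xi_i\|^2+\tilde u_{i,3}+g_3(x_i)\big),\tag{13}$$

where the subscript $3$ denotes the third component. Hence

$$
h\ell(x_i,u_i)=\tfrac h2\big(\|\tilde u_i\|^2+\zeta_i^2\big)+\tfrac58h-\tfrac12(\zeta_{i+1}-\zeta_i)+\tfrac h2g_3(x_i).\tag{14}
$$

Call the first term on the right the *excess*. Divide $\mathbb I_{[1,N-1]}$ into consecutive blocks of $\lceil1/h\rceil$ stages, ignoring a final incomplete block. We claim that, if a block of a minimizer has small total excess $E$, then

$$\operatorname{dist}(y_i,\Gamma)\le Cs\quad\text{on that block, where }s:=\sqrt E+\nu.\tag{15}$$

On the block, $h\sum\|\tilde u_i\|\le C\sqrt E$. Also $\|(I+hJ)\xi\|=(1+h^2)^{1/2}\|\xi\|$. Thus each $\|\xi_i\|$ equals $1+O(h)$ times the first such norm, up to $O(s)$. The first and last thirds of the block each contain a stage with $|\zeta_i|\le C\sqrt E$. Summing (13) between these stages shows that $1-\|\xi_i\|^2$ has average $O(s)$ there. It follows that $\|\xi_i\|=1+O(s)$ throughout the block. Then (13) gives $\zeta_i=O(s)$ throughout.

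For the multipliers, note that $x+Df^0(x)^\top\bar\lambda=[0;0;\zeta]$. Cauchy's estimate gives $Dg(x_i)=O(\nu)$. The adjoint equation therefore yields

$$\|\lambda_{i-1}-\lambda_i\|\le Ch\big(\|\lambda_i-\bar\lambda\|+s\big).$$

At some stage of the block, $\lambda_i-\bar\lambda=-\tilde u_i=O(\sqrt E)$. Gronwall's inequality now proves (15).

*Step 3: there are many good blocks.* Call a block *good* if its excess is at most $\sqrt\nu$. In this step, $O(\cdot)$ refers to $N\to\infty$ with $h$ and the boundary terms fixed.

A trajectory that jumps to the circle $\{\|\xi\|=1,\zeta=0\}$ and follows it at unit speed costs at most $(\frac58+C\nu)Nh+O(1)$. The minimizer therefore has $x_{N-1},u_{N-1}=O(\sqrt N)$. By (13), $\zeta_N\le O(\sqrt N)$. By (14), the total excess is at most $C\nu Nh+O(\sqrt N)$. At most $C\sqrt\nu Nh+O(\sqrt N)$ blocks are thus not good. For small $\nu$, the number of good blocks tends to infinity with $N$.

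*Step 4: there are no excursions between good blocks.* Take two good blocks whose positions differ by $l\ge2$. By (15), their first states are within $C\nu^{1/4}$ of the circle. Join these states by a path with constant angular velocity $1+O(1/l)$. Let its radius and height move linearly to $(1,0)$ in the first unit of time, and linearly to their final values in the last unit.

The sampled path is feasible with $\tilde u=O(1/l+\nu)$, plus $O(\nu^{1/4})$ in these two units of time. The minimizer is optimal between its own endpoints. By (14), its excess between them is therefore at most

$$C_0\big(\sqrt\nu+1/l+l\nu\big).\tag{16}$$

If the two good blocks are consecutive among the good ones, this excess is also at least $(l-1)\sqrt\nu$. For small $\nu$, this forces $l\le l_0:=\lceil\nu^{-1/2}\rceil$.

For large $N$, every block strictly between the first and last good blocks thus belongs to a stretch of the above kind with $l_0\le l\le2l_0$. By (16), its excess is at most $C\sqrt\nu$. By (15) and Step 3, the minimizers stay within $C\nu^{1/4}$ of $\Gamma$ on intervals whose lengths tend to infinity. Theorem 10 gives (a).

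*Step 5: the unperturbed plant.* If $g=0$, then $\Phi$ commutes with simultaneous rotations of $\xi$ and $\mu$. Hence $v_i:=[J\xi_i;0;J\mu_{i-1};0]$ satisfies $v_{i+1}=M_iv_i$ exactly. On the intervals just found, $\frac12\le\|v_i\|\le2$. This contradicts (5) at their midpoints as $N\to\infty$, which proves (b). ∎

On $\Gamma$ with $g=0$, the state Hessian of the Lagrangian is $h\operatorname{diag}(0,0,1)$. The curvature of the dynamics cancels the weight on $\xi$. This is why the observability hypothesis of Shin and Zavala (2021) fails, although every state is penalized.

### 3.2 Sharpness of the Exponents

Fix $\sigma_*>0$, and consider the scalar problem

$$
\dot x=1+u,\qquad\ell=\tfrac12u^2+(1+u)V(x),\qquad V(x):=\sum_{k\ge1}k^{-8}e^{-\sigma_*k}\cos kx.
$$

We regard $x$ as an angle. With piecewise constant controls, the classical fourth-order Runge–Kutta scheme gives $f_h=1+u$ and

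$$
\ell_h=\tfrac12u^2+\tfrac{1+u}6\Big(V(x)+4V\big(x+\tfrac h2(1+u)\big)+V\big(x+h(1+u)\big)\Big).
$$

Here $\mathcal H=(\lambda+V)-\frac12(\lambda+V)^2$. Along extremals, $\lambda+V(x)$ is constant and $\dot x=1-\lambda-V(x)$. The cycle $\Gamma$ given by $x=t$, $\lambda=-V(t)$ is nondegenerate, because $n=1$. Its largest strip of analyticity is $|\operatorname{Im}t|<\sigma_*$.

For $\sigma<\sigma'<\sigma_*$, take $U=\{|\operatorname{Im}x|<\sigma',\ |\lambda+V(x)|<\frac12\}$, and let $Y$ be a thin real band around $\Gamma$. Assumptions 2 and 8 hold. By the implicit function theorem, the scheme is $O(h)$-consistent. The results of Section 2 therefore apply with every $\tau<\sigma_*$.

**Theorem 12.** Let $h=2\pi/m$, where $m$ is a large integer, and let $T=1$. There is a primal-dual trajectory within $O(h^4)$ of $\Gamma$ with the following property. For every $N$ and a suitable quadratic terminal cost, its restriction to horizon $N$ is a strict local minimizer of (1). This minimizer has $(\Upsilon,\rho)$-EDS with constants independent of $N$ that satisfy

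$$\Upsilon\le Ch^{-5}e^{\pi\sigma_*/h},\qquad\frac1{1-\rho}\le Ch^{-4}e^{\pi\sigma_*/h}.$$

*Proof.* *Step 1: a family of nearly stationary trajectories.* The Peano form of the error in Simpson's rule gives

$$h\ell_h(x,u)=\int_x^{x+h(1+u)}V+h\big(\tfrac12u^2+h^4F(x,u)\big).$$

Here $F=(1+u)^5\int_0^1k(s)V^{(4)}(x+sh(1+u))\,ds$ for a fixed bounded kernel $k$. The derivatives of $V$ up to order six are bounded on its strip. Thus $F$ and its first two derivatives are bounded, uniformly in $h$, for $|\operatorname{Im}x|<\sigma_*-h$ and $|u|<1$.

We work with bounded, holomorphic, $2\pi$-periodic functions on $|\operatorname{Im}t|<\sigma_*-2h$ that are real on the real axis. Put

$$\langle g\rangle(t):=\frac1m\sum_{i=0}^{m-1}g(t+ih).$$

On functions with $\langle g\rangle=0$, summation inverts $\Delta_h$ and $\Delta_{-h}$, and the inverses have norm at most $2\pi$. For $\langle u\rangle=0$, set $\psi:=\Delta_h^{-1}u$ and evaluate $F$ and its partial derivatives at $(t+\psi(t),u(t))$. The mapping

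$$u\mapsto h^4\Big(\Delta_{-h}^{-1}\big(F_x-\langle F_x\rangle\big)-\big(F_u-\langle F_u\rangle\big)\Big)$$

is a contraction of the ball $\|u\|_\infty\le h/7$. Its fixed point satisfies $u,\psi=O(h^4)$ and

$$h^4F_x-\Delta_{-h}(u+h^4F_u)=\chi,\qquad\chi:=h^4\langle F_x\rangle.\tag{17}$$

Let $\mathcal J(x_{0:N})$ be the objective with the controls eliminated, and put $x_i(t):=t+ih+\psi(t+ih)$. At the base data, the integrals of $V$ telescope. Since $\chi$ is $h$-periodic, (17) says that

$$\frac{\partial\mathcal J}{\partial x_i}\big(x_{0:N}(t)\big)=h\chi(t),\qquad i\in\mathbb I_{[1,N-1]}.\tag{18}$$

*Step 2: the mesh selects a phase.* Summation by parts, (17), and $\langle\psi'\rangle=0$ give

$$\frac d{dt}\big\langle\tfrac12u^2+h^4F\big\rangle=\langle\chi\psi'\rangle+\chi=\chi.$$

Hence $\chi$ has mean zero. On the whole strip, it differs by $O(h^8)$ from the derivative of

$$
h^4\langle F(\cdot,0)\rangle(t)=\sum_{l\ge1}\frac{1+2(-1)^l}3\,(lm)^{-8}e^{-\sigma_*lm}\cos lmt.
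$$

The difference is $h$-periodic with mean zero. Its Fourier coefficient at frequency $lm$ is $O(h^8e^{-|l|m(\sigma_*-2h)})$. Since $mh=2\pi$, we obtain on the real axis

$$
\chi(t)=\tfrac13m^{-7}e^{-\sigma_*m}\big(\sin mt+O(h)\big),\qquad
\chi'(t)=\tfrac13m^{-6}e^{-\sigma_*m}\big(\cos mt+O(h)\big).
$$

Thus $\chi$ has a zero $t_0=O(h^2)$, and

$$\kappa:=\chi'(t_0)=\tfrac13m^{-6}e^{-2\pi\sigma_*/h}\big(1+O(h)\big).\tag{19}$$

Put $x_i^\star:=x_i(t_0)$, $u_i^\star:=u(t_0+ih)$, and $\lambda_i^\star:=-\nabla_u\ell_h(x_i^\star,u_i^\star)$. Then $\lambda_i^\star=-V(x_{i+1}^\star)+O(h^4)$, so the trajectory is within $O(h^4)$ of $\Gamma$. Choose $d_{-1}^\star=x_0^\star$ and

$$\ell_N(x):=\lambda_{N-1}^\star x+\tfrac12\big(1+\max_{\mathbb R}|V'|\big)(x-x_N^\star)^2.$$

By (18), the trajectory is a KKT point.

*Step 3: the Hessian.* The Hessian $\mathbf H$ of $\mathcal J$ at this point is tridiagonal, with $\mathbf H_{i,i+1}=-(1+O(h^4))/h$. Let $v_i:=x_i'(t_0)=1+O(h^4)$. Differentiating (18) gives $(\mathbf Hv)_i=h\kappa$ for $0<i<N$. In the last row,

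$$(\mathbf Hv)_N=\big(V'(x_N^\star)+\ell_N''\big)v_N+O(h^4)\ge\tfrac12.$$

For vectors with $z_0=\bar z_0=0$, Jacobi's ground-state identity reads

$$
\sum_{i,j}\mathbf H_{ij}\,v_iz_i\,v_j\bar z_j=\sum_{i=0}^{N-1}c_i(z_{i+1}-z_i)(\bar z_{i+1}-\bar z_i)+\sum_{i=1}^Nv_i(\mathbf Hv)_i\,z_i\bar z_i.\tag{20}
$$

Here $c_i:=-\mathbf H_{i,i+1}v_iv_{i+1}\in[\frac1{2h},\frac2h]$, and $v_i(\mathbf Hv)_i\ge h\kappa/2$. The Hessian with respect to $x_{1:N}$ is therefore positive definite, and the point is a strict local minimizer.

*Step 4: decay of the inverse.* We use exponential weights, following Combes and Thomas (1973). Let $(v_iz_i)_{i=1}^N$ be column $j$ of the inverse of this Hessian. Put

$$\theta:=h\sqrt\kappa/4,\qquad s_i:=e^{\theta|i-j|}z_i,\qquad\bar z_i:=e^{2\theta|i-j|}z_i.$$

Then

$$
(z_{i+1}-z_i)(\bar z_{i+1}-\bar z_i)=s_i^2+s_{i+1}^2-2s_is_{i+1}\cosh\theta\ge(s_{i+1}-s_i)^2-\theta^2(s_i^2+s_{i+1}^2).
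$$

Substitution in (20) gives

$$
v_js_j\ge\frac1{2h}\sum_i(s_{i+1}-s_i)^2+\frac{h\kappa}4\sum_is_i^2\ge\sqrt{\kappa/8}\,\max_is_i^2.
$$

The last step uses $s_0=0$ and the Cauchy–Schwarz inequality. The entries of the inverse are thus at most $C\kappa^{-1/2}e^{-\theta|i-j|}$.

The mixed derivatives $\partial^2\mathcal J/\partial x_i\partial d_j$ are $O(1/h)$ and vanish for $|i-j|>2$. Each control and multiplier is a function of neighboring states and data, with derivatives $O(1/h)$. The implicit function theorem therefore gives

$$\|\partial w_i^\dagger/\partial d_j\|\le Ch^{-2}\kappa^{-1/2}e^{-\theta|i-j|}$$

at the base data. By continuity, this holds with $2C$ on a convex neighborhood, which may depend on $N$ and $h$. Integration along segments gives (2) with $\rho=e^{-\theta}$. The stated bounds follow from (19). ∎

Together with Corollary 7 and Theorem 10, this determines the best horizon-independent constants for these minimizers on the exponential scale. As $h=2\pi/m\to0$,

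$$
\inf\frac1{1-\rho}=\exp\frac{\pi\sigma_*+o(1)}h,\qquad
\inf\frac\Upsilon{1-\rho}=\exp\frac{2\pi\sigma_*+o(1)}h.
$$

In particular, neither factor $\pi$ nor $2\pi$ in Section 2 can be increased.

## 4. Conclusions

For analytic, time-invariant DO problems whose controls can be eliminated, the EDS constants deteriorate exponentially in $1/h$ along solutions that keep moving. Near a nondegenerate cycle, the decay length itself is exponentially large. Both bounds have optimal exponents, and full actuation with a strongly convex tracking cost does not prevent them. Mesh-uniform EDS along a cycle therefore needs something that fixes the phase, such as a time-dependent reference. Inequality constraints, nonuniform meshes, and finitely smooth problems are not covered and remain for future work.
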